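\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\bs}[1]{\mathbf{#1}}

\begin{document}

\title{On the Exhaustive Message Splitting Bound for $K$-Receiver Broadcast Channels: A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the closed-form inner bound of Tang, Xie and Wu for $K$-receiver discrete memoryless broadcast channels (DM-BCs) with private messages. We show that the bound is false for every $K\ge3$: on a channel with a six-bit input it admits the sum rate $5$, while the sum capacity is $9/2$. The error is in the elimination of the auxiliary rates. We then prove a corrected bound, valid for all $K$ and arbitrary probability mass functions (pmfs) on finite alphabets, which contains every rate tuple allowed by their coding conditions before elimination. Its proof consists of one variance estimate and one union bound, with no message splitting and no covering or packing lemma. The original closed form follows in two cases: when $K=2$, and when the nonconstant auxiliary variables are indexed by pairwise nested or disjoint sets and have a superposition pmf.
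\end{abstract}

\section{Introduction}

The study of broadcast channels began with Cover's superposition coding~\cite{Cover}. Marton~\cite{Marton} enlarged the achievable region for two receivers by allowing the auxiliary random variables (RVs) to be arbitrarily dependent. Her region has a closed form with one common and two private auxiliary RVs.

For $K$ receivers it is natural to use one auxiliary RV for each set of receivers, as outlined by Nair and El Gamal~\cite{NEG}. Romero and Varanasi~\cite{RV} analyze such a scheme with a recursive mutual covering lemma, and leave the region in terms of split rates. Tang, Xie and Wu~\cite{TXW} split every message over these sets, prove a hierarchical covering lemma, and then eliminate all auxiliary rates. Their main result~\cite[Theorem~1]{TXW} asserts that one inequality for each ordered set of receivers suffices for achievability. A separate line of work builds channel codes from source codes. Yassaee, Aref and Gohari~\cite{YAG} obtain Marton's bound by binning nested tuples of sequences, and Muramatsu and Miyake~\cite{MM} obtain regions for many receivers with an encoder that samples from a bin.

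In this paper we show that \cite[Theorem~1]{TXW} cannot be proved as stated, because it is false for every $K\ge3$ (Theorem~\ref{thm:false}). Our converse applies to all codes, so no change of scheme or of auxiliary RVs can restore the statement. We are not aware of an earlier counterexample.

We therefore prove a corrected statement (Theorem~\ref{thm:main}), by a short self-contained argument in the style of \cite{YAG,MM}. It yields the whole region described by the conditions of~\cite{TXW} before elimination (Corollary~\ref{cor:split}). Eliminating its parameters exactly shows which inequalities are missing (Corollary~\ref{cor:dual}). It also yields the original statement for two receivers, and for superposition coding along a tree of receiver sets (Corollary~\ref{cor:true}).

\subsection{Notations}
Let $\mc{K}\triangleq\{1,\dots,K\}$ and let $\mb{A}$ be the family of nonempty subsets of $\mc{K}$. The subfamilies of sets of size $l$ and of size greater than $l$ are $\mb{A}^l$ and $\mb{A}^{>l}$. Put
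\[
\mb{A}(\mc{S})\triangleq\{\mc{S}'\in\mb{A}:\mc{S}'\supseteq\mc{S}\},\qquad
\mb{A}(k)\triangleq\mb{A}(\{k\}),\qquad
\mb{D}_{\mc{T}}\triangleq\bigcup_{k\in\mc{T}}\mb{A}(k).
\]
For $\mc{F}\subseteq\mb{A}$, we write $U(\mc{F})$ for the \emph{tuple} of RVs $(U_{\mc{S}}:\mc{S}\in\mc{F})$. For real parameters the same notation means a \emph{sum}, as in $b(\mc{F})=\sum_{\mc{S}\in\mc{F}}b_{\mc{S}}$ and $R(\mc{T})=\sum_{k\in\mc{T}}R_k$. Subscripts such as $\{1,2\}$ are shortened to $12$. Bold letters are sequences of length $n$. All alphabets are finite and logarithms are binary.

\section{Channel Model}
A DM-BC is a pmf $p(y_1,\dots,y_K|x)$, used memorylessly and without feedback. For rates $R_k\ge0$, the messages $M_k$ are independent and uniform on $\{1,\dots,N_k\}$, where $N_k=\lfloor2^{nR_k}\rfloor$. A code maps $(M_1,\dots,M_K)$ to an input $\bs{X}$, and receiver $k$ estimates $M_k$ from $\bs{Y}_k$. A rate tuple $R$ is achievable if there are codes for which the probability that any estimate is wrong vanishes as $n\to\infty$. We write $\mc{C}$ for the capacity region, the closure of the set of such tuples.

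\section{Preliminary}
Fix a pmf for $U(\mb{A})$ and a function $X=f(U(\mb{A}))$. For $\mc{S}\in\mb{A}$, $\mc{B}\subseteq\mb{A}(k)$ and $\mc{F}\subseteq\mb{A}$, define
\begin{align*}
h_{\mc{S}}&\triangleq H\big(U_{\mc{S}}\mid U(\mb{A}(\mc{S})\setminus\{\mc{S}\})\big),\\
c_k(\mc{B})&\triangleq H\big(U(\mc{B})\mid Y_k,U(\mb{A}(k)\setminus\mc{B})\big),\\
G(\mc{F})&\triangleq\sum_{l=1}^K H\big(U(\mc{F}\cap\mb{A}^l)\mid U(\mb{A}^{>l})\big).
\end{align*}
By the chain rule, and since conditioning reduces entropy,
\begin{equation}\label{eq:GH}
G(\mc{F})\le H(U(\mc{F})).
\end{equation}

As in~\cite{RV}, a family $\mc{F}\subseteq\mb{A}$ is an \emph{up-set} if $\mc{S}\in\mc{F}$ implies $\mb{A}(\mc{S})\subseteq\mc{F}$. We then put $\tau(\mc{F})\triangleq\{k:\{k\}\in\mc{F}\}$. For example, $\mb{D}_{\mc{T}}$ is an up-set and $\tau(\mb{D}_{\mc{T}})=\mc{T}$. A family $\mc{B}\subseteq\mb{A}(k)$ is a \emph{down-set of $\mb{A}(k)$} if $\mc{S}\in\mc{B}$ and $k\in\mc{S}'\subseteq\mc{S}$ imply $\mc{S}'\in\mc{B}$. Every nonempty down-set of $\mb{A}(k)$ has $\{k\}$ as a member.

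An ordering $\pi=(\pi(1),\dots,\pi(|\mc{T}|))$ of a nonempty set $\mc{T}\subseteq\mc{K}$ partitions $\mb{D}_{\mc{T}}$ into the down-sets
\[
\mc{B}_\pi(i)\triangleq\{\mc{S}\in\mb{A}(\pi(i)):\pi(1),\dots,\pi(i-1)\notin\mc{S}\},\qquad 1\le i\le|\mc{T}|.
\]
(In~\cite{TXW} these blocks are numbered from $0$.) The assertion of \cite[Theorem~1]{TXW} is that $R$ is achievable if, for some pmf and some $f$, and for all $\mc{T}$ and $\pi$,
\begin{align*}
R(\mc{T})\le{}&\sum_{i=1}^{|\mc{T}|}\Big(h(\mc{B}_\pi(i))-c_{\pi(i)}(\mc{B}_\pi(i))\Big)\\
&+\sum_{l=1}^{K-1}\Big(H\big(U(\mb{D}_{\mc{T}}\cap\mb{A}^l)\mid U(\mb{A}^{>l})\big)-h(\mb{D}_{\mc{T}}\cap\mb{A}^l)\Big).
\end{align*}
All the terms $h_{\mc{S}}$ cancel except $h_{\mc{K}}=H(U_{\mc{K}})$, so this condition is exactly
\begin{equation}\label{eq:claim}
R(\mc{T})\le G(\mb{D}_{\mc{T}})-\sum_{i=1}^{|\mc{T}|}c_{\pi(i)}(\mc{B}_\pi(i))\qquad\text{for all $\mc{T}$ and $\pi$}.
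\end{equation}

\section{Main Results}

\begin{thm}\label{thm:false}
For every $K\ge3$ there are a DM-BC of sum capacity $9/2$, mutually independent auxiliary RVs and a function $f$ such that $R=(\frac53,\frac53,\frac53,0,\dots,0)$ satisfies \eqref{eq:claim}. Hence \eqref{eq:claim} does not imply $R\in\mc{C}$.
\end{thm}
\begin{proof}
Three receivers form a triangle with one input bit on each edge. Each receiver can recover either of its two edge bits from its output and the other bit, but neither from its output alone. Section~\ref{sec:false} gives the channel and the converse.
\end{proof}

The corrected bound keeps one real parameter for each auxiliary RV.

\begin{thm}\label{thm:main}
Fix any $K\ge1$, any DM-BC, any pmf for $U(\mb{A})$ and any function $X=f(U(\mb{A}))$. A nonnegative tuple $R$ belongs to $\mc{C}$ if there are real numbers $(b_{\mc{S}}:\mc{S}\in\mb{A})$ such that
\begin{align}
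b(\mc{F})+R(\tau(\mc{F}))&\le H(U(\mc{F}))&&\text{for every up-set $\mc{F}$},\label{eq:enc}\\
b(\mc{B})&\ge c_k(\mc{B})&&\text{for every $k$ and every down-set $\mc{B}$ of $\mb{A}(k)$}.\label{eq:dec}
\end{align}
\end{thm}
\begin{proof}
For each $\mc{S}$ we retain a random fraction $2^{-nb_{\mc{S}}}$ of the tuples of sequences indexed by $\mb{A}(\mc{S})$. Condition \eqref{eq:enc} leaves enough tuples for the encoder, and \eqref{eq:dec} leaves few enough for the decoders. The full proof is in Section~\ref{sec:scheme}.
\end{proof}

The next corollary concerns the covering and packing conditions of \cite[Lemma~1 and Section~V-B]{TXW}, which we allow to hold with equality.

\begin{cor}\label{cor:split}
Let $R_k=\sum_{\mc{S}\ni k}R_{k,\mc{S}}$ with $R_{k,\mc{S}}\ge0$, and put $\rho_{\mc{S}}=\sum_{k\in\mc{S}}R_{k,\mc{S}}$. Then $R\in\mc{C}$ if there are $r_{\mc{S}}\ge0$ such that
\begin{align}
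r(\mc{J})&\ge h(\mc{J})-H\big(U(\mc{J})\mid U(\mb{A}^{>l})\big)&&\text{for all $l<K$ and $\mc{J}\subseteq\mb{A}^l$},\label{eq:cover}\\
\rho(\mc{B})+r(\mc{B})&\le h(\mc{B})-c_k(\mc{B})&&\text{for all $k$ and down-sets $\mc{B}$ of $\mb{A}(k)$}.\label{eq:pack}
\end{align}
\end{cor}
\begin{proof}
Take $b_{\mc{S}}=h_{\mc{S}}-\rho_{\mc{S}}-r_{\mc{S}}$, which turns \eqref{eq:pack} into \eqref{eq:dec}. An up-set $\mc{F}$ contains $\mb{A}(k)$ for every $k\in\tau(\mc{F})$, so $R(\tau(\mc{F}))\le\rho(\mc{F})$. By \eqref{eq:cover} for $\mc{J}=\mc{F}\cap\mb{A}^l$, and by $r_{\mc{K}}\ge0$,
\[
b(\mc{F})+R(\tau(\mc{F}))\le h(\mc{F})-r(\mc{F})\le G(\mc{F}).
\]
Now \eqref{eq:GH} gives \eqref{eq:enc}.
\end{proof}

\begin{cor}\label{cor:dual}
Call nonnegative weights $\alpha_{\mc{F}}$ on the up-sets and $\beta_{k,\mc{B}}$ on the down-sets of the $\mb{A}(k)$ \emph{balanced} if
\[
\sum_{\mc{F}\ni\mc{S}}\alpha_{\mc{F}}=\sum_k\sum_{\mc{B}\ni\mc{S}}\beta_{k,\mc{B}}\qquad\text{for every $\mc{S}\in\mb{A}$}.
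\]
A nonnegative tuple $R$ satisfies the hypothesis of Theorem~\ref{thm:main} if and only if, for all balanced weights,
\begin{equation}\label{eq:dual}
\sum_{\mc{F}}\alpha_{\mc{F}}R(\tau(\mc{F}))\le\sum_{\mc{F}}\alpha_{\mc{F}}H(U(\mc{F}))-\sum_{k,\mc{B}}\beta_{k,\mc{B}}\,c_k(\mc{B}).
\end{equation}
\end{cor}
\begin{proof}
By Farkas' lemma~\cite[Section~7.3]{Sch}, a finite system $Ab\le d$ has a real solution $b$ if and only if $w^{\top}d\ge0$ for all $w\ge0$ with $w^{\top}A=0$. Apply this to \eqref{eq:enc}--\eqref{eq:dec} with $w=(\alpha,\beta)$.
\end{proof}

\begin{rem}[The missing inequalities]\label{rem:missing}
Each inequality in \eqref{eq:claim} follows from \eqref{eq:cover}--\eqref{eq:pack} by summing over the partition of $\mb{D}_{\mc{T}}$ given by $\pi$. The elimination in \cite[Section~V-B]{TXW} treats these as the only constraints that matter. However, fractional partitions matter as well. For $K=3$, take $\alpha_{\mb{A}}=1$, and for each $k$ give the weights $\frac13,\frac16,\frac12$ to the down-sets $\mb{A}(k)$, $\mb{A}(k)\setminus\{\mc{K}\}$, $\{\{k\}\}$, respectively. With all other weights zero, this choice is balanced. In the example of Section~\ref{sec:false} it turns \eqref{eq:dual} into $R_1+R_2+R_3\le9/2$.
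\end{rem}

A family of sets is \emph{laminar} if any two of its members are nested or disjoint. A \emph{superposition pmf} is one of the form $\prod_{\mc{S}\in\mb{A}}p\big(u_{\mc{S}}\mid u(\mb{A}(\mc{S})\setminus\{\mc{S}\})\big)$.

\begin{cor}\label{cor:true}
A nonnegative tuple $R$ satisfying \eqref{eq:claim} belongs to $\mc{C}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $K=2$, with an arbitrary pmf (Marton's bound);
\item[(b)] $K$ is arbitrary, $U(\mb{A})$ has a superposition pmf, and the sets $\mc{S}$ with nonconstant $U_{\mc{S}}$ form a laminar family.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), number the receivers so that $H(U_{12}|Y_2)\le H(U_{12}|Y_1)$, and set
\[
b_{12}=H(U_{12}|Y_2),\qquad b_k=H(U_k,U_{12}|Y_k)-b_{12}\quad(k=1,2).
\]
Then \eqref{eq:dec} holds for $\{\{1\}\}$, and holds with equality for $\mb{A}(1)$, $\mb{A}(2)$ and $\{\{2\}\}$. Hence for $\pi=(1)$, $(2)$ and $(1,2)$ the sum in \eqref{eq:claim} equals $b(\mb{D}_{\mc{T}})$. With \eqref{eq:GH}, this gives \eqref{eq:enc} for the three up-sets $\mb{D}_{\mc{T}}$. The only other nonempty up-set is $\{\mc{K}\}$, and $b_{12}\le H(U_{12})$. Part (b) is proved in Appendix~\ref{app:tree}.
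\end{proof}

Independent RVs have a superposition pmf, so Theorem~\ref{thm:false} shows that laminarity cannot be omitted from (b).

\begin{rem}[Comparison with earlier proofs]
We claim no novelty for the coding technique behind Theorem~\ref{thm:main}. Binning nested tuples in place of superposition is from~\cite{YAG}. The sampling encoder and entropy conditions of the type \eqref{eq:enc}--\eqref{eq:dec} appear in~\cite{YAG,MM}, and the indexing by up-sets and down-sets appears in~\cite{RV}. Compared with \cite{TXW,RV}, the proof below has no submessages, no recursively generated subcodebooks and no typicality lemmas. The second-moment method, which \cite{TXW} applies level by level, is applied once. Compared with~\cite{YAG}, a pointwise bound on the encoder's pmf replaces the total-variation comparison of a source coding and a channel coding protocol.
\end{rem}

\section{Counterexample for Theorem~\ref{thm:false}}\label{sec:false}
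We treat three receivers first and then add the others.

\subsection{A 3-receiver DM-BC}

\subsubsection{The channel}
Indices are taken modulo $3$. The input consists of six bits, $X=(X_1,X_2,X_3,V_1,V_2,V_3)$. At each use the channel draws a fresh uniform bit $J$, independent of the input, and outputs
\begin{equation}\label{eq:channel}
Y_k=(J,P_k,Z_k),\qquad P_k=V_{k-1}\oplus V_k,\qquad Z_k=X_k\oplus JV_k.
\end{equation}
The component $(J,Z_k)$ is a binary analogue of the channel with fading dirt studied in~\cite{RS}.

\subsubsection{Evaluation of the claimed region}
Let the six input bits be independent and uniform. Take $U_{\{k\}}=X_k$ and $U_{\{k,k+1\}}=V_k$, and let $U_{123}$ be constant. The nonconstant RVs in $U(\mb{A}(k))$ are $X_k,V_{k-1},V_k$. For either value of $J$, the output $Y_k$ reveals two linearly independent combinations of these three bits. Together with either $V_{k-1}$ or $V_k$, it determines all three. Thus, for a down-set $\mc{B}$ of $\mb{A}(k)$,
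\begin{equation}\label{eq:c}
c_k(\mc{B})=\begin{cases}1&\text{if both $\{k-1,k\}$ and $\{k,k+1\}$ belong to $\mc{B}$},\\0&\text{otherwise}.\end{cases}
\end{equation}
In any ordering, only the block of the first receiver contains both of that receiver's pairs. So the sum in \eqref{eq:claim} is always $1$. By independence, $G(\mb{D}_{\mc{T}})$ is the number of nonconstant RVs in $U(\mb{D}_{\mc{T}})$, which is $3,5,6$ for $|\mc{T}|=1,2,3$. Therefore \eqref{eq:claim} reads
\begin{equation}\label{eq:245}
R_k\le2,\qquad R_j+R_k\le4\quad(j\ne k),\qquad R_1+R_2+R_3\le5.
\end{equation}
The triple $(\frac53,\frac53,\frac53)$ satisfies \eqref{eq:245}. The triple $(\frac85,\frac85,\frac85)$ satisfies it strictly and also has sum greater than $9/2$, so the failure is not confined to the boundary.

\subsubsection{Converse}
Consider an arbitrary code of length $n$; the input bits are no longer assumed independent or uniform. Write $\bs{V}=(\bs{V}_1,\bs{V}_2,\bs{V}_3)$ and $\bs{W}_k=(\bs{V}_{k-1},\bs{V}_k)$.

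The sequence $\bs{J}$ is uniform and independent of the messages and the input. Complementing every bit of $\bs{J}$ thus preserves the joint law of these variables, and it replaces $\bs{Z}_k$ by $\bs{Z}_k\oplus\bs{V}_k$. Hence
\begin{align}
2H(\bs{Z}_k|M_k,\bs{P}_k,\bs{J})&=H(\bs{Z}_k|M_k,\bs{P}_k,\bs{J})+H(\bs{Z}_k\oplus\bs{V}_k|M_k,\bs{P}_k,\bs{J})\nonumber\\
&\ge H(\bs{V}_k|M_k,\bs{P}_k,\bs{J})=H(\bs{V}_k|M_k,\bs{P}_k).\label{eq:leak}
\end{align}
Adding two outputs to expose the interference is the device of Khisti \emph{et al.}~\cite[Appendix~I]{KELW}; the entropy leakage lemma of~\cite{VMAZ} is of the same kind.

By the chain rule, $I(M_k;\bs{Y}_k)\le I(M_k;\bs{P}_k)+n-H(\bs{Z}_k|M_k,\bs{P}_k,\bs{J})$. Consequently
\begin{align}
2I(M_k;\bs{Y}_k)&\overset{(a)}{\le}2n+2I(M_k;\bs{P}_k)-H(\bs{V}_k|M_k,\bs{P}_k)\nonumber\\
&\overset{(b)}{=}2n+2I(M_k;\bs{P}_k)+H(\bs{P}_k|M_k)-H(\bs{W}_k|M_k)\nonumber\\
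&=2n+H(\bs{P}_k)+I(M_k;\bs{P}_k)+I(M_k;\bs{W}_k)-H(\bs{W}_k)\nonumber\\
&\overset{(c)}{\le}3n+2I(M_k;\bs{V})-H(\bs{W}_k).\label{eq:one}
\end{align}
Here (a) uses \eqref{eq:leak}; (b) holds because $(\bs{P}_k,\bs{V}_k)$ and $\bs{W}_k$ determine each other; and (c) holds because $H(\bs{P}_k)\le n$ and both $\bs{P}_k$ and $\bs{W}_k$ are functions of $\bs{V}$.

Since the messages are independent,
\[
\sum_{k=1}^3I(M_k;\bs{V})\le I(M_1,M_2,M_3;\bs{V})\le H(\bs{V}).
\]
The chain rule gives $\sum_kH(\bs{V}_{k+1}|\bs{W}_k)\le H(\bs{V})$, and with it Han's inequality~\cite{Han}
\[
\sum_{k=1}^3H(\bs{W}_k)=3H(\bs{V})-\sum_{k=1}^3H(\bs{V}_{k+1}|\bs{W}_k)\ge2H(\bs{V}).
\]
Summing \eqref{eq:one} over $k$ now yields $\sum_kI(M_k;\bs{Y}_k)\le9n/2$. By Fano's inequality, every $R\in\mc{C}$ satisfies
\[
R_1+R_2+R_3\le9/2.
\]

\subsubsection{Achievability of $9/2$}
Apply Theorem~\ref{thm:main} to the auxiliary RVs above with $R_k=3/2$, with $b_{\mc{S}}=1/2$ for the three pairs, and with $b_{\mc{S}}=0$ otherwise. Condition \eqref{eq:dec} follows from \eqref{eq:c}. For an up-set containing $s$ of the three singletons and $e$ of the three pairs, \eqref{eq:enc} reads $e/2+3s/2\le e+s$, that is, $s\le e$. This holds because $s=1$ forces $e\ge2$ and $s\ge2$ forces $e=3$.

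\subsection{Extension to $K>3$}
Give receivers $4,\dots,K$ constant outputs, which forces their rates to be zero. Keep the six nonconstant auxiliary RVs with their index sets, and let all others be constant. The right side of \eqref{eq:claim} is then $0,2,4,5$ when $|\mc{T}\cap\{1,2,3\}|=0,1,2,3$. The converse and the achievability argument apply unchanged. This proves Theorem~\ref{thm:false}.

\section{Achievable coding scheme for Theorem~\ref{thm:main}}\label{sec:scheme}

\subsection{Rate adjustment}
Call receiver $k$ \emph{active} if $R_k>0$. The other receivers have a single message and never err. Fix a small $\epsilon>0$ and subtract $2\epsilon$ from every $b_{\mc{S}}$. Then, for each active $k$, subtract $2^{K+1}\epsilon$ from $R_k$ and add it to $b_{\{k\}}$. A nonempty down-set of $\mb{A}(k)$ has at most $2^{K-1}$ members, one of which is $\{k\}$. So now
\begin{equation}\label{eq:slack}
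b(\mc{F})+R(\tau(\mc{F}))\le H(U(\mc{F}))-2\epsilon,\qquad b(\mc{B})\ge c_k(\mc{B})+2\epsilon
\end{equation}
for all nonempty up-sets $\mc{F}$ and all nonempty down-sets $\mc{B}$ of $\mb{A}(k)$ with $k$ active. Since $\mc{C}$ is closed, it suffices to achieve the adjusted rates.

We may also assume that every $b_{\mc{S}}\ge0$. Indeed, append to each $U_{\mc{S}}$ its own $L$ independent uniform bits, which $f$ ignores, and add $L$ to each $b_{\mc{S}}$. Both sides of each inequality in \eqref{eq:slack} increase by the same amount.

\subsection{Codebook generation}
Let $\bs{u}=(\bs{u}_{\mc{S}}:\mc{S}\in\mb{A})$ denote a tuple of sequences. Let $p$ denote the $n$-fold product of the joint pmf of $(U(\mb{A}),Y_1,\dots,Y_K)$, as well as its marginals and conditionals. Make the following choices, all independently.
\begin{itemize}
\item For each $\mc{S}$, \emph{mark} each possible value of $\bs{u}(\mb{A}(\mc{S}))$ with probability $2^{-nb_{\mc{S}}}$.
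\item For each $k$, give each possible value of $\bs{u}(\mb{A}(k))$ a uniform \emph{label} in $\{1,\dots,N_k\}$.
\end{itemize}

\subsection{Encoding}
Fix the messages $(m_1,\dots,m_K)$. Let $\mc{E}_{\bs{u}}$ be the event that $\bs{u}(\mb{A}(\mc{S}))$ is marked for every $\mc{S}$ and $\bs{u}(\mb{A}(k))$ has label $m_k$ for every $k$. Its probability $q=2^{-nb(\mb{A})}/\prod_kN_k$ does not depend on $\bs{u}$. Define
\begin{align*}
\Omega&\triangleq\big\{\bs{u}:p(\bs{u}(\mc{F}))\le2^{-n(H(U(\mc{F}))-\epsilon)}\text{ for all nonempty up-sets }\mc{F}\big\},\\
\Lambda&\triangleq\frac1q\sum_{\bs{u}\in\Omega}p(\bs{u})\,1\{\mc{E}_{\bs{u}}\}.
\end{align*}
If $\Lambda\ge1/2$, the encoder draws $\bs{u}\in\Omega$ with probability $p(\bs{u})1\{\mc{E}_{\bs{u}}\}/(q\Lambda)$ and sends $f(\bs{u})$, computed symbol by symbol. Otherwise it sends a fixed word, and we count an error.

\subsection{Decoding}
Let $\mc{L}_k(\bs{y}_k)$ be the set of tuples $\bs{v}=(\bs{v}_{\mc{S}}:\mc{S}\in\mb{A}(k))$ with $p(\bs{v},\bs{y}_k)>0$ and
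\begin{equation}\label{eq:list}
p\big(\bs{v}(\mc{B})\mid\bs{y}_k,\bs{v}(\mb{A}(k)\setminus\mc{B})\big)\ge2^{-n(c_k(\mc{B})+\epsilon)}
\end{equation}
for all nonempty down-sets $\mc{B}$ of $\mb{A}(k)$. Say that $\bs{v}$ \emph{passes} if $\bs{v}(\mb{A}(\mc{S}))$ is marked for every $\mc{S}\in\mb{A}(k)$. If exactly one member of $\mc{L}_k(\bs{y}_k)$ passes, receiver $k$ outputs its label. Otherwise it outputs $1$.

\subsection{Analysis of the probability of error}
Let $(\bs{U},\bs{Y}_1,\dots,\bs{Y}_K)\sim p$. The weak law of large numbers gives
\[
p(\Omega)\to1,\qquad\delta_n\triangleq\sum_k\Pr\{\bs{U}(\mb{A}(k))\notin\mc{L}_k(\bs{Y}_k)\}\to0.
\]
Let $\kappa=2^{|\mb{A}|}$ be the number of subfamilies of $\mb{A}$.

\subsubsection{Encoding error}
We have $\mathrm{E}\Lambda=p(\Omega)\to1$. For two tuples $\bs{u},\bs{u}'$, the family
\[
\mc{F}=\{\mc{S}:\bs{u}(\mb{A}(\mc{S}))=\bs{u}'(\mb{A}(\mc{S}))\}
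\]
is an up-set, and $\bs{u}(\mc{F})=\bs{u}'(\mc{F})$. The events $\mc{E}_{\bs{u}}$ and $\mc{E}_{\bs{u}'}$ share exactly the marks with $\mc{S}\in\mc{F}$ and the labels with $k\in\tau(\mc{F})$. They are therefore independent if $\mc{F}$ is empty. Otherwise, by \eqref{eq:slack},
\[
\frac{\Pr(\mc{E}_{\bs{u}}\cap\mc{E}_{\bs{u}'})}{q^2}=2^{nb(\mc{F})}\prod_{k\in\tau(\mc{F})}N_k\le2^{n(H(U(\mc{F}))-2\epsilon)}.
\]
For fixed $\bs{u}$, the tuples $\bs{u}'$ that produce a given $\mc{F}$ have total probability at most $p(\bs{u}(\mc{F}))$. Summing over nonempty up-sets and using the definition of $\Omega$, we get
\[
\mathrm{Var}\,\Lambda\le\sum_{\mc{F}\ne\emptyset}\sum_{\bs{u}\in\Omega}p(\bs{u})\,p(\bs{u}(\mc{F}))\,2^{n(H(U(\mc{F}))-2\epsilon)}\le\kappa2^{-n\epsilon}.
\]
By Chebyshev's inequality, $\Pr\{\Lambda<1/2\}\to0$.

\subsubsection{Decoding error}
Fix $\bs{u}$, an active $k$ and a sequence $\bs{y}_k$, and condition on $\mc{E}_{\bs{u}}$ only. Then $\bs{u}(\mb{A}(k))$ passes and has label $m_k$. For any other $\bs{v}$, the family
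\[
\mc{B}=\{\mc{S}\in\mb{A}(k):\bs{v}(\mb{A}(\mc{S}))\ne\bs{u}(\mb{A}(\mc{S}))\}
\]
is a nonempty down-set of $\mb{A}(k)$, and $\bs{v}$ agrees with $\bs{u}$ on $\mb{A}(k)\setminus\mc{B}$. By \eqref{eq:list}, at most $2^{n(c_k(\mc{B})+\epsilon)}$ members of $\mc{L}_k(\bs{y}_k)$ produce a given $\mc{B}$. The marks of $\bs{v}$ with $\mc{S}\in\mc{B}$ are independent of $\mc{E}_{\bs{u}}$, so $\bs{v}$ passes with probability $2^{-nb(\mc{B})}\le2^{-n(c_k(\mc{B})+2\epsilon)}$. By the union bound, some wrong member of $\mc{L}_k(\bs{y}_k)$ passes with probability at most $\kappa2^{-n\epsilon}$.

Let $\lambda(\bs{u})$ be the probability, for given marks and labels, that some receiver $k$ fails to output $m_k$ when $f(\bs{u})$ is sent. Averaging the last bound over the channel outputs and over $\bs{u}\sim p$ gives
\begin{equation}\label{eq:avg}
\sum_{\bs{u}}p(\bs{u})\,\mathrm{E}[\lambda(\bs{u})\mid\mc{E}_{\bs{u}}]\le\delta_n+K\kappa2^{-n\epsilon}.
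\end{equation}

\subsubsection{Total error}
When $\Lambda\ge1/2$, the encoder chooses $\bs{u}$ with probability at most $2p(\bs{u})1\{\mc{E}_{\bs{u}}\}/q$. The error probability, averaged over marks and labels, is thus at most
\[
\Pr\{\Lambda<\tfrac12\}+\frac2q\sum_{\bs{u}}p(\bs{u})\,\mathrm{E}\big[1\{\mc{E}_{\bs{u}}\}\lambda(\bs{u})\big]
=\Pr\{\Lambda<\tfrac12\}+2\sum_{\bs{u}}p(\bs{u})\,\mathrm{E}[\lambda(\bs{u})\mid\mc{E}_{\bs{u}}].
\]
This tends to zero by \eqref{eq:avg}, and none of our bounds depends on the messages. Fix marks and labels whose error probability under uniform messages is at most the average. Then fix, for each message tuple, an input word of least error probability. The result is a deterministic code, and Theorem~\ref{thm:main} is proved.

\section{Conclusion}
The closed form of \cite[Theorem~1]{TXW} is an inner bound for all $K$-receiver DM-BCs and all pmfs if and only if $K\le2$. For larger $K$ it remains valid for superposition pmfs on laminar families. The region before elimination lies in the capacity region for every $K$, by a proof that splits no messages. The corrected bound attains the sum capacity of the channel that refutes the closed form.

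\appendices
\section{Proof of Corollary~\ref{cor:true}(b)}\label{app:tree}
Summing a superposition pmf over the variables outside an up-set $\mc{F}$, smallest sets first, leaves the product of the factors indexed by $\mc{F}$. Hence
\begin{equation}\label{eq:hH}
H(U(\mc{F}))=h(\mc{F})\qquad\text{for every up-set $\mc{F}$}.
\end{equation}

Add $\mc{K}$ and all singletons to the laminar family, and call the result $\mb{L}$. Under inclusion it is a tree with root $\mc{K}$ and leaves $\{k\}$. For $\mc{P}\subseteq\mb{L}$, let $\partial\mc{P}$ be the set of nodes outside $\mc{P}$ whose parent is in $\mc{P}$. For $k\in\mc{S}\in\mb{L}$, let $[k,\mc{S}]$ be the path from $\{k\}$ to $\mc{S}$, including both ends, and put
\[
a(k,\mc{S})\triangleq h([k,\mc{S}])-c_k([k,\mc{S}]).
\]
A nonempty down-set $\mc{B}$ of $\mb{A}(k)$ meets $\mb{L}$ in such a path. As the RVs outside $\mb{L}$ are constant,
\begin{equation}\label{eq:path}
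h(\mc{B})-c_k(\mc{B})=a(k,\mc{S})\qquad\text{when }\mc{B}\cap\mb{L}=[k,\mc{S}].
\end{equation}
Starting from the leaves, define
\begin{equation}\label{eq:t}
t_{\mc{S}}\triangleq\max\Big\{0,\ \max_{k\in\mc{S}}\big(R_k+t(\partial[k,\mc{S}])-a(k,\mc{S})\big)\Big\},\qquad\mc{S}\in\mb{L}.
\end{equation}
This is the rate that the subtree at $\mc{S}$ will pass to its parent.

We first show that $t_{\mc{K}}=0$. Suppose that $t_{\mc{K}}>0$. List a maximizer $k$ in \eqref{eq:t} for $\mc{S}=\mc{K}$, and continue recursively at each node of $\partial[k,\mc{K}]$ where $t$ is positive. These nodes are disjoint sets not containing $k$, so we obtain an ordering $\pi$ of some set $\mc{T}$. Let $\mc{S}_i$ be the node at which $\pi(i)$ was chosen. Then $\pi(i)$ is the first listed element of $\mc{S}_i$, and the parent of $\mc{S}_i$, if there is one, contains an earlier element. Thus $\mc{B}_\pi(i)\cap\mb{L}=[\pi(i),\mc{S}_i]$. Expanding the recursion and using \eqref{eq:path}, we get
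\[
t_{\mc{K}}=R(\mc{T})-\sum_ia(\pi(i),\mc{S}_i)=R(\mc{T})-h(\mb{D}_{\mc{T}})+\sum_ic_{\pi(i)}(\mc{B}_\pi(i)).
\]
The right side is at most $0$ by \eqref{eq:claim}, \eqref{eq:GH} and \eqref{eq:hH}, a contradiction.

Now put $\rho_{\{k\}}=R_k-t_{\{k\}}$ at the leaves, $\rho_{\mc{S}}=t(\partial\{\mc{S}\})-t_{\mc{S}}$ at the other nodes, and $\rho_{\mc{S}}=0$ outside $\mb{L}$. Take $b_{\mc{S}}=h_{\mc{S}}-\rho_{\mc{S}}$. Along a path the sum telescopes, and \eqref{eq:t} gives
\[
\rho([k,\mc{S}])=R_k+t(\partial[k,\mc{S}])-t_{\mc{S}}\le a(k,\mc{S}).
\]
By \eqref{eq:path}, this is \eqref{eq:dec}. A nonempty up-set $\mc{F}$ meets $\mb{L}$ in a subtree containing the root, so likewise
\[
\rho(\mc{F})=R(\tau(\mc{F}))+t(\partial(\mc{F}\cap\mb{L}))-t_{\mc{K}}\ge R(\tau(\mc{F})).
\]
By \eqref{eq:hH}, this is \eqref{eq:enc}. Theorem~\ref{thm:main} now gives $R\in\mc{C}$.

\end{document}
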